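\documentclass{amsart}
\usepackage{amssymb}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\begin{document}

\title[A short proof of an Arnoldi error estimate]{A short proof of an Arnoldi error estimate for parabolic problems with unknown heat source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The recovery of a heat source from a final temperature leads to the vector $(I-e^{-TA_h})^{-1}g$, where $T>0$ and $A_h$ is a symmetric positive definite matrix. Arjmand and Ashyraliyev estimated the error in the Arnoldi approximation of this vector by means of the Hochbruck--Lubich theorem on the matrix exponential. We give a short, self-contained proof of their estimate, based on Chebyshev polynomials and the maximum principle for a scalar first order differential equation. After $k$ Arnoldi steps started from $g$, in exact arithmetic, the argument bounds the error by $4(1-e^{-T\lambda_1})^{-1}e^{-2k/\sqrt{\kappa}}\|g\|$, where $\lambda_1$ and $\kappa$ are the smallest eigenvalue and the condition number of $A_h$. Together with a trivial bound, this yields the original estimate with better constants and with no restriction on $k$.
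\end{abstract}

\maketitle

\section{Introduction}

A basic inverse problem in heat conduction asks for a stationary source which produces a prescribed temperature at a given time. On the unit cube of $\mathbb{R}^d$, after a finite difference discretization in space, one seeks a pair $\{p_h,u_h\}$ with
\[
u_h'(t)+A_hu_h(t)=f_h(t)+p_h,\quad 0<t<T,\qquad u_h(0)=0,\quad u_h(T)=\varphi_h,
\]
where $A_h\in\mathbb{R}^{N^d\times N^d}$ is symmetric and positive definite. The function $v_h=u_h-A_h^{-1}p_h$ solves $v_h'+A_hv_h=f_h$ under the non-local condition $v_h(0)=v_h(T)-\varphi_h$. Hence $p_h=-A_hv_h(0)$, with
\[
v_h(0)=b(TA_h)g,\qquad b(z)=\frac{1}{1-e^{-z}},\qquad g=-\varphi_h+\int_0^Te^{-(T-s)A_h}f_h(s)\,ds.
\]

Arjmand and Ashyraliyev \cite{AA} replace $b(TA_h)g$ by its Arnoldi approximation; see \cite{BEG} for an alternative based on rational functions. Their main theorem \cite[Theorem 3]{AA} bounds the resulting error. Its proof expands $b$ in a geometric series, controls two tails by a Taylor remainder bound for matrix functions, and applies the theorem of Hochbruck and Lubich \cite{HL} to the retained exponentials. The approximation theory is contained in the latter theorem, whose proof rests on contour integration.

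The aim of this article is to prove the same estimate directly. The one new step is the following inequality. For any $y_1,\ldots,y_k>0$ there is a polynomial $P$ of degree less than $k$ such that
\begin{equation}\label{Eqn_Key}
|b(x)-P(x)|\leq b(x)\prod_{j=1}^k\Big|1-\frac{x}{y_j}\Big|,\qquad x>0.
\end{equation}
It holds because $b(x)$ is the initial value of the solution of a scalar non-local problem, and that problem obeys a maximum principle. Once \eqref{Eqn_Key} is known, the Chebyshev polynomial from the usual analysis of the conjugate gradient method does the rest. No series, complex analysis or estimate for the matrix exponential is needed.

The surrounding ideas are known. The reduction of the Arnoldi error to polynomial approximation goes back to Druskin and Knizhnerman \cite{DK} and Saad \cite{Saad}. Geometric convergence as such then follows from Bernstein's ellipse theorem \cite[Chapter 8]{Tref}, but the usual form of that theorem carries a prefactor which grows with the condition number. For Stieltjes functions, the analogue of \eqref{Eqn_Key} can be read off from the error formula of Frommer, G\"uttel and Schweitzer \cite{FGS}; see also \cite[Lemma 4]{CP}. The function $b$ has non-real poles and lies outside this class. A related error representation for Laplace transforms, obtained by variation of constants, is given in \cite{FKST}. Finally, the iteration behind \eqref{Eqn_Key} is a scalar case of waveform relaxation, which was studied for time-periodic problems in \cite{VP} and combined with Chebyshev acceleration in \cite{Lubich}. We have not seen \eqref{Eqn_Key} itself in the literature.

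Section \ref{Sec_Prelim} fixes the notation and proves two classical facts. In Section \ref{Sec_Arnoldi} we prove \eqref{Eqn_Key} and deduce the estimate of \cite{AA}, which is restated in Theorem \ref{Thm_Main}. The separate results of \cite{AA} on the shooting and hybrid methods are neither used nor reproved.

\section{Preliminaries}\label{Sec_Prelim}

The following notation and assumptions are in force throughout.

\begin{itemize}
\item $A_h\in\mathbb{R}^{N^d\times N^d}$ is any symmetric positive definite matrix, with smallest eigenvalue $\lambda_1$ and spectral radius $\rho_{A_h}$, and $T>0$. We put $\sigma=T\lambda_1$ and let $\rho$ be any number with $\rho\geq T\rho_{A_h}$. Thus the eigenvalues of $TA_h$ lie in $[\sigma,\rho]$.

\item A star denotes the transpose, and $\|\cdot\|$ is the Euclidean norm. The grid norm of \cite{AA} is a constant multiple of it, which does not affect the estimates. The maximum norm on $[0,1]$ is $\|\cdot\|_\infty$.

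\item $Q\in\mathbb{R}^{N^d\times k}$ and $H=Q^*A_hQ$ come from $k\geq1$ steps of the Arnoldi procedure started from $g\neq0$. That is, the columns of $Q$ form an orthonormal basis of $\operatorname{span}\{g,A_hg,\ldots,A_h^{k-1}g\}$. The smallest eigenvalue of $H$ is $\mu_1$.

\item The quantity to be estimated is
\[
\mathcal{E}=\|b(TA_h)g-Qb(TH)Q^*g\|\,/\,\|g\|.
\]

\item We use two classical properties.
\begin{itemize}
\item[P1.] For every real polynomial $P$ of degree less than $k$,
\[
\mathcal{E}\leq2\max_{\sigma\leq x\leq\rho}|b(x)-P(x)|.
\]
\item[P2.] There are $y_1,\ldots,y_k>0$ such that
\[
\prod_{j=1}^k|1-x/y_j|\leq2e^{-2k\sqrt{\sigma/\rho}},\qquad\sigma\leq x\leq\rho.
\]
\end{itemize}
\end{itemize}

\noindent{\bf Proof of P1.} The projection $QQ^*$ fixes $A_h^jg$ for $j<k$, so induction gives $A_h^jg=QH^jQ^*g$ for these $j$. Hence $P(TA_h)g=QP(TH)Q^*g$, and
\[
b(TA_h)g-Qb(TH)Q^*g=(b-P)(TA_h)g-Q(b-P)(TH)Q^*g.
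\]
Every Rayleigh quotient of $H$ is one of $A_h$, so the eigenvalues of $TH$ also lie in $[\sigma,\rho]$. Apply the spectral theorem to both terms, and use $\|Q\|=\|Q^*\|=1$. \qed

\medskip
\noindent{\bf Proof of P2.} If $\sigma=\rho$, take $y_j=\sigma$. Otherwise define $\eta$ by $\tanh(\eta/2)=\sqrt{\sigma/\rho}$, so that $\eta\geq2\sqrt{\sigma/\rho}$ and $\cosh\eta=(\rho+\sigma)/(\rho-\sigma)$. With $\mathcal{T}_k$ the Chebyshev polynomial of degree $k$, let
\[
R(x)=\frac{1}{\cosh k\eta}\,\mathcal{T}_k\Big(\frac{\rho+\sigma-2x}{\rho-\sigma}\Big).
\]
Then $R(0)=1$ and $R$ has $k$ zeros $y_j\in(\sigma,\rho)$, whence $R(x)=\prod_j(1-x/y_j)$. On $[\sigma,\rho]$ we have $|R|\leq1/\cosh k\eta\leq2e^{-k\eta}$. \qed

\section{Arnoldi Approximation}\label{Sec_Arnoldi}

\subsection{A scalar non-local problem}

Let $y>0$, $c\in\mathbb{R}$ and $r\in C[0,1]$. By variation of constants, the problem $z'+yz=r$, $z(0)=z(1)+c$ has the unique solution
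\begin{equation}\label{Eqn_Solution}
z(t)=e^{-yt}z(0)+\int_0^te^{-y(t-s)}r(s)\,ds,\quad
z(0)=b(y)\Big(c+\int_0^1e^{-y(1-s)}r(s)\,ds\Big).
\end{equation}
Suppose that $c=0$. Since $\int_0^te^{-y(t-s)}ds=(1-e^{-yt})/y$, the second formula gives $|z(0)|\leq\|r\|_\infty/y$, and the first then gives the maximum principle
\begin{equation}\label{Eqn_Max}
\|z\|_\infty\leq\|r\|_\infty/y.
\end{equation}

\begin{lem}\label{Lem_Key}
For any $y_1,\ldots,y_k>0$ there is a real polynomial $P$ of degree less than $k$ which satisfies \eqref{Eqn_Key}.
\end{lem}

\begin{proof}
For $x>0$, the function $w(t)=b(x)e^{-xt}$ satisfies, for every $j$,
\[
w'+y_jw=(y_j-x)w,\qquad w(0)=w(1)+1.
\]
Starting from $w_0=0$, define $w_1,\ldots,w_k$ by
\[
w_j'+y_jw_j=(y_j-x)w_{j-1},\qquad w_j(0)=w_j(1)+1.
\]
The function $w_1$ does not depend on $x$. By \eqref{Eqn_Solution} and induction, $w_j(t)$ is a polynomial in $x$ of degree less than $j$, with coefficients continuous in $t$. Set $P(x)=w_k(0)$.

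The difference $z=w-w_j$ solves $z'+y_jz=(y_j-x)(w-w_{j-1})$ with $z(0)=z(1)$. Therefore \eqref{Eqn_Max} gives
\[
\|w-w_j\|_\infty\leq|1-x/y_j|\,\|w-w_{j-1}\|_\infty,\qquad j=1,\ldots,k.
\]
Since $\|w-w_0\|_\infty=b(x)$ and $w(0)-w_k(0)=b(x)-P(x)$, the lemma follows.
\end{proof}

\subsection{Analysis}

The lemma gives geometric convergence at once.

\begin{thm}\label{Thm_Rate}
Under the assumptions of Section \ref{Sec_Prelim},
\[
\mathcal{E}\leq b(\sigma)-1\qquad\text{and}\qquad\mathcal{E}\leq4\,b(\sigma)\,e^{-2k\sqrt{\sigma/\rho}}.
\]
\end{thm}

\begin{proof}
On $[\sigma,\rho]$ we have $1<b(x)\leq b(\sigma)$. The first bound is P1 with the constant $P=(1+b(\sigma))/2$. The second is P1 with the polynomial of Lemma \ref{Lem_Key} for the points $y_j$ of P2.
\end{proof}

It remains to compare these two bounds with the estimate of \cite{AA}.

\begin{thm}\label{Thm_Main}
Under the assumptions of Section \ref{Sec_Prelim}, for every integer $m\geq1$,
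\begin{equation}\label{Eqn_Strong}
\mathcal{E}\leq\frac{e^{-T\lambda_1m}}{(1-e^{-T\lambda_1})^{m+1}}+8(m-1)e^{-\frac{2k^2}{m\rho}}.
\end{equation}
In particular, the estimate of \cite[Theorem 3]{AA} holds: for $0<\beta<1$, $m=\lfloor k^\beta\rfloor$ and $C=\|Q\|\|Q^*\|$,
\begin{equation}\label{Eqn_Original}
\mathcal{E}\leq\frac{N^de^{-T\lambda_1m}}{(1-e^{-T\lambda_1})^{m+1}}+\frac{Cke^{-T\mu_1m}}{(1-e^{-T\mu_1})^{m+1}}+10(m-1)e^{-\frac{4k^{2-\beta}}{5\rho}}.
\end{equation}
\end{thm}

\begin{proof}
Write $q=e^{-\sigma}$ and $B=b(\sigma)=1/(1-q)>1$. The first term of \eqref{Eqn_Strong} is $B(qB)^m$.

If $m=1$, or if $q\geq1/2$ so that $qB\geq1$, then the first bound of Theorem \ref{Thm_Rate} gives $\mathcal{E}\leq B-1=qB\leq B(qB)^m$.

Otherwise $m\geq2$ and $q<1/2$, so that $B<2$ and $4q^m<1$. The second bound reads $\mathcal{E}\leq4Be^{-2\theta}$ with $\theta=k\sqrt{\sigma/\rho}$.
\begin{itemize}
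\item If $\theta\geq m\sigma$, then $\mathcal{E}\leq4Bq^{2m}\leq Bq^m\leq B(qB)^m$.
\item If $\theta<m\sigma$, then $\theta\geq\theta^2/(m\sigma)=k^2/(m\rho)$, so $\mathcal{E}\leq8e^{-2k^2/(m\rho)}$.
\end{itemize}
This proves \eqref{Eqn_Strong}. For $m=\lfloor k^\beta\rfloor$ we have $k^2/m\geq k^{2-\beta}$, so the two terms of \eqref{Eqn_Strong} are at most the first and third terms of \eqref{Eqn_Original}. The middle term is positive.
\end{proof}

\begin{rmk}
The statement in \cite{AA} leaves the starting vector and the number $\rho$ implicit. Its proof applies the Hochbruck--Lubich theorem to $e^{-\ell TA_h}g$, $1\leq\ell<m$, with the spectral bound $\ell\rho$. This means that the procedure starts from $g$ and that $\rho\geq T\rho_{A_h}$, as in Section \ref{Sec_Prelim}. For $T\leq1$, the choice $\rho=\rho_{A_h}$ is included. The exponential bound used there is stated for $\sqrt{\ell\rho}\leq k\leq\ell\rho/2$, whereas the proof above needs no condition on $k$.
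\end{rmk}

\begin{rmk}
Theorem \ref{Thm_Rate} with $\rho=T\rho_{A_h}$ shows that $\mathcal{E}\leq\varepsilon$ as soon as
\[
k\geq\frac12\sqrt{\frac{\rho_{A_h}}{\lambda_1}}\,\ln\frac{4}{\varepsilon(1-e^{-T\lambda_1})}.
\]
If $T$ is fixed, $\lambda_1$ stays away from zero and $\rho_{A_h}=O(N^2)$, then $k=O(N\ln(1/\varepsilon))$ suffices for $0<\varepsilon\leq1/2$, in each fixed dimension $d$. This includes the range $T\lambda_1\leq\ln2$, where the right hand side of \eqref{Eqn_Original} exceeds $1$ for all $k$.
\end{rmk}

\begin{thebibliography}{99}

\bibitem{AA} D. Arjmand and M. Ashyraliyev, \emph{Efficient low rank approximations for parabolic control problems with unknown heat source}, arXiv:2302.07603 (2023).

\bibitem{BEG} P. Boito, Y. Eidelman and L. Gemignani, \emph{Computing the reciprocal of a $\phi$-function by rational approximation}, arXiv:1801.04573 (2018).

\bibitem{CP} T. Chen and D. Persson, \emph{Optimal near-optimality bounds for the Lanczos method for matrix functions}, arXiv:2608.07160 (2026).

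\bibitem{DK} V. L. Druskin and L. A. Knizhnerman, \emph{Two polynomial methods of calculating functions of symmetric matrices}, USSR Comput. Math. Math. Phys. 29 (1989), no.~6, 112--121.

\bibitem{FGS} A. Frommer, S. G\"uttel and M. Schweitzer, \emph{Efficient and stable Arnoldi restarts for matrix functions based on quadrature}, SIAM J. Matrix Anal. Appl. 35 (2014), 661--683.

\bibitem{FKST} A. Frommer, K. Kahl, M. Schweitzer and M. Tsolakis, \emph{Krylov subspace restarting for matrix Laplace transforms}, arXiv:2205.13842 (2022).

\bibitem{HL} M. Hochbruck and C. Lubich, \emph{On Krylov subspace approximations to the matrix exponential operator}, SIAM J. Numer. Anal. 34 (1997), 1911--1925.

\bibitem{Lubich} C. Lubich, \emph{Chebyshev acceleration of Picard--Lindel\"of iteration}, BIT 32 (1992), 535--538.

\bibitem{Saad} Y. Saad, \emph{Analysis of some Krylov subspace approximations to the matrix exponential operator}, SIAM J. Numer. Anal. 29 (1992), 209--228.

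\bibitem{Tref} L. N. Trefethen, \emph{Approximation Theory and Approximation Practice}, SIAM, Philadelphia, 2013.

\bibitem{VP} S. Vandewalle and R. Piessens, \emph{On dynamic iteration methods for solving time-periodic differential equations}, SIAM J. Numer. Anal. 30 (1993), 286--303.

\end{thebibliography}

\end{document}
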